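# Sharp strong faithfulness thresholds for nonparametric causal structure learning in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Versions of the PC and FCI algorithms based on conditional distance covariance (CdCov) have been proposed for high-dimensional causal structure learning, with a strong faithfulness margin $\lambda$ that may decay polynomially in the sample size $n$. We determine how small $\lambda$ can be when no sparsity is assumed, the $p$ variables lie in $[-1,1]$, and $(\log n)^2\le p\le \exp(n^{1-\kappa})$ for some $\kappa>0$. For categorical variables with $K$ levels that include $\pm1$, uniformly consistent recovery has a sharp threshold at $\lambda=6\log K/\log(n^7/\log p)$. For continuous variables whose conditional laws lie in a sufficiently large ball of smoothness $s\le1$, measured in $L^r$ with $2\le r<\infty$, the sharp threshold is $\lambda=\log\log n/(2s\log n)$. For $r=\infty$ we locate it within a factor of two. Latent and selection variables do not change these results. The lower bounds rest on a law of $q$ binary variables in which every pair, given every conditioning set, has asymptotically the largest margin possible, $1/q$.

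## 1. Introduction

The PC and FCI algorithms (Spirtes et al., 2000) reconstruct a causal graph from conditional independence tests. Their uniform consistency is usually derived from strong faithfulness, which requires every conditional dependence allowed by the graph to exceed a margin $\lambda$ (Zhang and Spirtes, 2003). For Gaussian data the margin may decay, and the degree may grow, polynomially in $n$ (Kalisch and Bühlmann, 2007; Colombo et al., 2012).

Chakraborty and Shojaie (2021) replaced partial correlations by the conditional distance covariance of Wang et al. (2015). They state that the resulting algorithms, nonPC and nonFCI, are consistent under a tail condition, with margins $n^{-v}$ for $v<1/4$ and polynomially growing degrees. The hardness theorem of Shah and Peters (2020) indicates that continuous variables need some further regularity. It does not say which margins are attainable for smooth distributions, or for categorical data such as those in the application of Chakraborty and Shojaie.

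Minimax rates for a single conditional independence test were obtained by Canonne et al. (2018) for discrete variables and by Neykov et al. (2021) under smoothness. Upper bounds for the PC algorithm were given by Wadhwa and Dong (2021) for discrete data, and by Jamshidi et al. (2023) when the smoothness exceeds half the dimension of each test. Ghoshal and Honorio (2017) proved lower bounds for parametric networks, and Gao et al. (2025) found optimal rates for polyforests. To our knowledge, the smallest margin that permits recovery of an arbitrary graph has not been determined.

We determine it, with its leading constant, for variables in $[-1,1]$ and $(\log n)^2\le p\le\exp(n^{1-\kappa})$. The thresholds are

$$
\lambda_n^{\rm cat}=\frac{6\log K}{\log(n^7/\log p)}
\qquad\text{and}\qquad
\lambda_n^{\rm sm}=\frac{\log\log n}{2s\log n}. \tag{1.1}
$$

The first applies to a fixed alphabet of $K$ levels containing $\pm1$. The second applies to the $L^r$ smoothness classes of Section 3.3, with $r<\infty$. Above the threshold, truncated versions of PC and FCI succeed with probability tending to one. Below it, the worst-case success probability of every estimator tends to zero. In particular, polynomially small margins are out of reach even for binary data on graphs of logarithmic degree.

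A margin $\lambda$ forces every minimal separating set to have at most $1/\lambda$ elements. This follows from the potential argument of correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012), a version of which Bresler (2015) used for Ising models. The difficulty is the converse. Jain et al. (2019) showed that correlation rounding is optimal up to constants, on average over pairs. We need a law that is extremal with the exact constant, for every pair and conditioning set, apart from one exact conditional independence. It must also remain extremal when a hard testing problem is added to it. Theorem 3.2 provides such a law.

The testing problems that we add use existing ideas. The exponent $6/7$, and the use of heavy and light cells to obtain it, are due to Canonne et al. (2018). The continuous case combines moment matching for Poisson mixtures (see Wu and Yang, 2016) with the device of hiding information at a fine scale (Shah and Peters, 2020).

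Section 2 fixes notation. Section 3 presents the extremal law, the two thresholds and the extension to latent variables. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2. Background

### 2.1 Preliminaries on graphical modeling

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\{1,\dots,p\}$ or, when latent and selection variables are present, a maximal ancestral graph (MAG). A *triple* $(i,j\mid S)$ consists of an unordered pair of distinct vertices and a set $S$ containing neither. It is *separated* if $S$ d-separates (for a MAG, m-separates) $i$ and $j$, and *connected* otherwise.

Separation is a compositional graphoid (Sadeghi and Lauritzen, 2014). We need one consequence, which follows from composition, contraction and decomposition:

> **(G)** Let $T\subseteq S$. If $S$ separates $i$ from $j$, and $T$ separates $i$ from each vertex of $S\setminus T$, then $T$ separates $i$ from $j$.

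We use the PC-stable and FCI-stable algorithms of Colombo and Maathuis (2014), as listed in the appendix of Chakraborty and Shojaie (2021). Their *oracle versions* receive correct answers to all separation queries. They then return the completed partially directed acyclic graph (CPDAG) and the partial ancestral graph (PAG), respectively. We write $m(\mathcal G)$ for the size of the largest conditioning set queried by the oracle version.

### 2.2 Distance covariance and conditional distance covariance

All variables take values in $[-1,1]$, and $\mathrm{TV}$ denotes total variation distance. Let $\mu$ be the law of $(X,Y)$, and put $c_\mu(x,y)=\mathrm{Cov}(1\{X\le x\},1\{Y\le y\})$. The squared distance covariance (Székely et al., 2007) is

$$
g(\mu)=4\iint_{[-1,1]^2}c_\mu(x,y)^2\,dx\,dy=\mathbb E\,h. \tag{2.1}
$$

Here $h=d^Xd^Y/4$ is evaluated on four independent draws from $\mu$, with

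$$
d^X=|X_1-X_2|+|X_3-X_4|-|X_1-X_3|-|X_2-X_4|
$$

and $d^Y$ defined likewise. The second equality in (2.1) follows from $d^X=-2\int(A_1-A_4)(A_2-A_3)\,dx$, where $A_k=1\{X_k\le x\}$. Thus $|h|\le4$ and $0\le g\le1$. For $\pm1$ variables, $g(\mu)=\mathrm{Cov}(X,Y)^2$.

The expected squared CdCov is $\rho(X,Y\mid Z)=\mathbb E\,g(P_{XY\mid Z})$. This is the population quantity $\rho_0^*$ of Chakraborty and Shojaie, and it vanishes exactly under conditional independence. We abbreviate $\rho(X_i,X_j\mid X_S)$ to $\rho_{ij\mid S}$.

A law $P$ is *$\lambda$-strongly faithful* to $\mathcal G$ if $\rho_{ij\mid S}=0$ for every separated triple and $\rho_{ij\mid S}\ge\lambda$ for every connected triple. We add *up to order $m$* if this is required only for $|S|\le m$. Our upper bounds assume strong faithfulness only up to order $m(\mathcal G)$. The laws in our lower bounds satisfy it at all orders and factorize according to their DAGs.

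## 3. Methodology and Theory

### 3.1 The Sparsity Implied by Strong Faithfulness

We first show that a margin makes a separate sparsity condition unnecessary.

**Theorem 3.1.** *Suppose that $\mathcal G$ has a vertex of degree $k$, or a pair of vertices with an inclusion-minimal separating set of size $k$. If a law on $[-1,1]^p$ is $\lambda$-strongly faithful to $\mathcal G$ up to order $k-1$, then $k\le1/\lambda$.*

The next theorem shows that the constant in this bound is optimal, and that the extremal law tolerates contamination. Let

$$
W=\{1,\dots,q\},\qquad V=W\cup\{a,b\},\qquad \ell=\lceil\log q\rceil,\qquad t=\ell^4 .
$$

Call a finite measure $H$ on $[-1,1]^V$ *diffuse* if there is a probability measure $\upsilon$ on $[-1,1]$ such that the marginals of $H$ satisfy $H_T\le\ell^{-22}\upsilon^{\otimes T}$ for all $T\subseteq W$ with $|T|=t$. The zero measure is diffuse.

**Theorem 3.2.** *For every sufficiently large $q$ there is a law $Q$ on $\{-1,1\}^V$ with the following properties.*

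1. *$X_a$ and $X_b$ are independent given $X_W$.*
2. *$X_W$ takes at most $2^{q-1}$ values.*
3. *For every diffuse $H$, the probability measure proportional to $Q+H$ satisfies $\rho_{ij\mid S}\ge(1-2/\ell)/q$ for every triple other than $(a,b\mid W)$.*

Taking $H=0$ and the marginal law on $W$, we see that the largest margin compatible with a complete DAG on $q$ vertices is $(1+o(1))/q$.

### 3.2 The Nonparametric PC Algorithm for Categorical Data

We impose the following conditions, with $\kappa$ and $\mathcal X$ fixed.

**(B1)** The dimension $p=p_n$ satisfies $(\log n)^2\le p\le\exp(n^{1-\kappa})$, where $0<\kappa<1$.

**(B2)** Every variable takes values in a set $\mathcal X$ of size $K$, where $\{-1,1\}\subseteq\mathcal X\subset[-1,1]$.

Given $n$ independent observations of $(X,Y,Z)$, with $Z$ taking finitely many values, we use two statistics.

- The *plug-in statistic* $\hat\rho$ is $\rho$ evaluated at the empirical law. It is the estimator of Chakraborty and Shojaie with kernel weights $1\{Z_i=Z_u\}$.
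- For the *quadruple statistic* $\hat\tau$, split the observations with each value of $Z$, in order of appearance, into disjoint groups of four, and discard any remainder. Then $\hat\tau$ is the sum of $h$ over all groups.

The version of an algorithm *truncated at $1/\lambda$* answers "connected" whenever $|S|>1/\lambda$, and applies a test otherwise.

We say that *recovery is impossible at margin $\lambda_n$* in a class of laws if every estimator $\hat{\mathcal G}_{\rm skel}$, possibly randomized, satisfies

$$
\inf_{(\mathcal G,P)}\mathbb P\big(\hat{\mathcal G}_{\rm skel}=\mathcal G_{\rm skel}\big)\to0 .
$$

Here $\mathcal G_{\rm skel}$ is the skeleton of $\mathcal G$. The infimum runs over all DAGs $\mathcal G$ and all laws $P$ in the class that are $\lambda_n$-strongly faithful to $\mathcal G$.

**Theorem 3.3.** *Assume (B1) and (B2), and fix $\epsilon\in(0,1)$.*

1. *Let $\lambda=(1+\epsilon)\lambda_n^{\rm cat}$. Run PC-stable truncated at $1/\lambda$, rejecting independence when $\hat\tau>4\sqrt{n(1/\lambda+3)\log p}$. It returns the true CPDAG with probability tending to one, uniformly over all DAGs $\mathcal G$ and all laws that are $\lambda$-strongly faithful to $\mathcal G$ up to order $m(\mathcal G)$.*
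2. *Recovery is impossible at margin $(1-\epsilon)\lambda_n^{\rm cat}$, even among DAGs whose connected components have $O(\log n)$ vertices.*

**Remark 3.1.** Take $K=2$ and $p=n$. The laws in part 2 are bounded, their margin is of order $1/\log n$, and their degrees and possible-D-SEP sets have size $O(\log n)$. They therefore meet conditions (A1), (A3)–(A5) and (C3)–(C5) of Chakraborty and Shojaie (2021), whose remaining condition concerns only the kernel. Hence the consistency theorems for nonPC and nonFCI cannot hold as stated, for any choice of bandwidths and critical values. The concentration argument in that paper applies Hoeffding's inequality to $n$ summands computed from the same sample, and these are not independent.

**Remark 3.2.** By Lemmas 4.2(a) and 4.3 below, the plug-in test $\hat\rho>\lambda/2$ gives the conclusion of part 1 at $\lambda=(1+\epsilon)\log K/\log n$. For polynomial $p$ we have $\lambda_n^{\rm cat}\sim\frac67\log K/\log n$. The plug-in guarantee can thus be improved by the factor $6/7$, and by no more.

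### 3.3 The Nonparametric PC Algorithm for Continuous Data

For $R$ a power of two, divide $[-1,1]$ into $R$ equal intervals. Let $[X_S]_R$ record the interval containing each coordinate of $X_S$. Fix $0<s\le1$, $2\le r\le\infty$ and $L\ge4$.

**(B3)** $P$ has a Lebesgue density on $[-1,1]^p$, and for every triple and every $R$,

$$
\Big\|\mathrm{TV}\big(P_{X_iX_j\mid X_S},\,P_{X_iX_j\mid [X_S]_R}\big)\Big\|_{L^r(P)}\le LR^{-s}.
$$

This is a Besov-type condition. The inequality holds for every $r$ if the conditional laws are $s$-Hölder with constant $L/2$, as maps from the maximum norm to total variation.

**Theorem 3.4.** *Assume (B1) and (B3), and fix $\epsilon\in(0,1)$.*

1. *Let $\lambda=(1+\epsilon)\lambda_n^{\rm sm}$, and let $R$ be the smallest power of two with $48LR^{-s}\le\sqrt\lambda$. Run PC-stable truncated at $1/\lambda$, rejecting independence when $\hat\rho(X_i,X_j\mid[X_S]_R)>\lambda/4$. Then the conclusion of Theorem 3.3(1) holds.*
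2. *If $r<\infty$, recovery is impossible at margin $(1-\epsilon)\lambda_n^{\rm sm}$.*
3. *If $r=\infty$, recovery is impossible at margin $(1-\epsilon)\lambda_n^{\rm sm}/2$.*

For $r<\infty$, a binned plug-in statistic is therefore already optimal to first order.

### 3.4 The Nonparametric FCI Algorithm

Theorem 3.1 controls separating sets as well as degrees, so it also covers latent and selection variables.

**Theorem 3.5.** *Theorems 3.3 and 3.4 remain true with MAGs in place of DAGs, FCI-stable in place of PC-stable, and the PAG in place of the CPDAG.*

## 4. Proofs of the Theoretical Results

We start with two lemmas about CdCov. In the proofs of Theorems 3.2–3.4, inequalities are asserted for all sufficiently large $q$ or $n$.

**Lemma 4.1.**

(a) *$|\sqrt{g(\mu)}-\sqrt{g(\mu')}|\le12\,\mathrm{TV}(\mu,\mu')$.*

(b) *For two laws $P,P'$ of $(U,Z)$, $\mathbb E_P\,\mathrm{TV}(P_{U\mid Z},P'_{U\mid Z})\le2\,\mathrm{TV}(P,P')$.*

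(c) *For two laws $P,P'$ of $(X,Y,Z)$, $|\rho_P-\rho_{P'}|\le50\,\mathrm{TV}(P,P')$.*

*Proof.* Part (a) follows from (2.1) and $|c_\mu-c_{\mu'}|\le3\,\mathrm{TV}(\mu,\mu')$. The left side of (b) equals $\mathrm{TV}(P,P_Z\otimes P'_{U\mid Z})$, which is at most $\mathrm{TV}(P,P')+\mathrm{TV}(P'_Z,P_Z)$. For (c), part (a) and $g\le1$ show that $g$ is $24$-Lipschitz. Changing the conditional laws then costs at most $48\,\mathrm{TV}(P,P')$ by (b), and changing the law of $Z$ costs at most $\mathrm{TV}(P,P')$. ∎

**Lemma 4.2.** *Suppose that $Z$ takes at most $N$ values and $n\ge12$. Let $\rho=\rho(X,Y\mid Z)$ and $x>0$.*

(a) *$\mathbb P(|\hat\rho-\rho|>30N/n+x)\le2\exp(-nx^2/1250)$.*

(b) *$\mathbb P(|\hat\tau-\mathbb E\hat\tau|>4\sqrt{nx})\le4e^{-x}$. Moreover, $\mathbb E\hat\tau=0$ if $\rho=0$, and $\mathbb E\hat\tau\ge c\min\{n\rho,\,n^4\rho^4/N^3\}$ for an absolute constant $c>0$.*

*Proof.* Let $n_z$ count the observations with $Z=z$, and put $g_z=g(P_{XY\mid Z=z})$.

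(a) We have $\hat\rho=\sum_z(n_z/n)\hat g_z$, where $\hat g_z$ averages $h$ over all $n_z^4$ quadruples of indices in cell $z$. At most a fraction $6/n_z$ of them repeat an index, and $|h-g_z|\le5$. The conditional bias of $\hat g_z$ is therefore at most $30/n_z$, so $|\mathbb E\hat\rho-\rho|\le30N/n$. By Lemma 4.1(c), changing one observation changes $\hat\rho$ by at most $50/n$. McDiarmid's inequality gives the claim.

(b) Given the $Z_i$, the statistic $\hat\tau$ is a sum of at most $n/4$ independent terms in $[-4,4]$, with mean $A=\sum_z\lfloor n_z/4\rfloor g_z$. Hoeffding's inequality gives $\mathbb P(|\hat\tau-A|>3\sqrt{nx})\le2e^{-x}$. Changing one $Z_i$ changes $A$ by at most one, so $\mathbb P(|A-\mathbb EA|>\sqrt{nx})\le2e^{-x}$. If $\rho=0$ then $A=0$.

Put $m_z=\mathbb En_z$, so that $\sum_zm_zg_z=n\rho$. If $m_z\ge6$, then $\mathbb E\lfloor n_z/4\rfloor\ge(m_z-3)/4\ge m_z/8$. If $m_z<6$, then $\mathbb E\lfloor n_z/4\rfloor\ge\mathbb P(n_z=4)\ge e^{-12}(m_z/4)^4$.

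One of these two groups of cells contributes at least $n\rho/2$ to $\sum_zm_zg_z$. If it is the first, then $\mathbb EA\ge n\rho/16$. If it is the second, then summing over that group gives

$$
\sum m_z^4g_z\ge\sum(m_zg_z)^4\ge(n\rho/2)^4/N^3. \qquad\blacksquare
$$

### Proof of Theorem 3.1

We first find vertices $i,w_1,\dots,w_k$ such that each triple $(i,w_j\mid w_1,\dots,w_{j-1})$ is connected. If $i$ has degree $k$, take the vertices adjacent to it. If $S$ is a minimal separating set of size $k$ for $i$ and another vertex, choose $w_1,\dots,w_k$ successively from $S$. By (G) and minimality, a suitable vertex is available at every step.

Let $\mathcal F_j=\sigma(X_{w_1},\dots,X_{w_j})$ and $M_j(x)=\mathbb P(X_i\le x\mid\mathcal F_j)$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathrm{Cov}\big(1\{X_i\le x\},1\{X_{w_j}\le y\}\mid\mathcal F_{j-1}\big)^2
&=\mathrm{Cov}\big(M_j(x),1\{X_{w_j}\le y\}\mid\mathcal F_{j-1}\big)^2\\
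&\le\tfrac14\,\mathbb E\big[(M_j(x)-M_{j-1}(x))^2\mid\mathcal F_{j-1}\big].
\end{aligned}
$$

The expected squared increments of the martingale $M_j(x)$ sum to at most $1/4$. Integrating over $[-1,1]^2$ and using (2.1),

$$
k\lambda\le\sum_{j=1}^k\rho_{iw_j\mid w_1,\dots,w_{j-1}}\le4\cdot4\cdot\tfrac1{16}=1. \qquad\blacksquare
$$

**Lemma 4.3.** *Let $P$ be $\lambda$-strongly faithful to $\mathcal G$ up to order $m(\mathcal G)$. Suppose that the test is correct on all triples with $|S|\le\min\{1/\lambda,m(\mathcal G)\}$, of which there are at most $p^{1/\lambda+2}$. Then PC-stable or FCI-stable, truncated at $1/\lambda$, has the same output as its oracle version.*

*Proof.* In each search, the oracle version examines subsets of a pool in order of increasing size, and the pool does not grow during that search. When it finds a separating set $S$, it has therefore already found that no proper subset separates the pair. By Theorem 3.1, $|S|\le1/\lambda$. So the oracle also answers "connected" to every larger query, and the two runs coincide by induction on the queries. ∎

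### Proof of Theorem 3.2

Suppose we choose one of about $q$ matchings at random and make matched variables equal. If the choice were known, every pair would have $\rho\approx1/q$. We encode the choice in a small bias that can be read from any $t$ coordinates, and add one component to handle smaller conditioning sets. Write $\langle x,y\rangle_T=\sum_{i\in T}x_iy_i$.

**Step 1: elementary laws.** Identify $V$ with $\mathbb Z_{q+2}$. For $u\in\mathbb Z_{q+2}$, partition $V$ into the two-element sets $\{i,j\}\ne\{a,b\}$ with $i+j=u$, and singletons. Under the law $F_u$, the vector $Y$ is constant on each part, and its values on different parts are independent signs with mean $1/\ell$. Under one further law $F_\star$, the coordinates of $Y_W$ are independent signs with mean $1/\ell$, and $Y_a=Y_b=\prod_{w\in W}Y_w$.

Under each of these $q+3$ laws, $Y_a$ and $Y_b$ are independent given $Y_W$. Every other triple has

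$$
\rho_{ij\mid S}\ge(1-\ell^{-2})^2\quad\text{under at least one elementary law.} \tag{4.1}
$$

Indeed, use $F_{i+j}$ if $\{i,j\}\ne\{a,b\}$, and $F_\star$ otherwise. Both properties are unaffected by changing the signs of coordinates.

**Step 2: a code.** Assign $q^4$ vectors in $\{-1,1\}^V$ to each elementary law, and list them all as $c^1,\dots,c^M$, where $M=(q+3)q^4$. They can be chosen to satisfy the following two conditions.

- **(C1)** For each elementary law, each $U\subseteq V$ and each $x\in\{-1,1\}^U$, the fraction of its vectors with $c_U=x$ is within $1/q$ of $2^{-|U|}$.
- **(C2)** For each $T\subseteq W$ of size $t$, one can discard at most $2q$ vectors so that those retained satisfy $|\langle c^k,\mathbf 1\rangle_T|\le\ell^3/4$ and $|\langle c^k,c^l\rangle_T|\le\ell^3/4$ for $k\ne l$.

To see this, draw the vectors independently and uniformly. By Hoeffding's inequality, (C1) fails with probability at most $2(q+3)3^{q+2}e^{-2q^2}$.

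For (C2), fix $T$. A given index or pair of indices violates its inequality with probability at most $2e^{-\ell^2/32}$, and violations involving disjoint indices are independent. The probability of $q$ disjoint violations is thus at most $(2M^2e^{-\ell^2/32})^q\le4^{-q}$. There are at most $2^q$ sets $T$, so with probability at least $1-2^{-q}$ this happens for none of them. Discarding the indices in a maximal disjoint family of violations then gives (C2).

**Step 3: a mixture with a readable label.** Define a law $\tilde Q$ for $X$, jointly with a label $J$, as follows.

- With probability $1-1/\ell$, draw $J$ uniformly from $\{1,\dots,M\}$. Draw $Y$ from the elementary law to which $c^J$ is assigned, and put $X_i=c_i^JY_i$.
- With probability $1/\ell$, put $J=0$ and draw $\theta$ uniformly from $\{1,1-1/t\}$. Given $\theta$, the coordinates of $X_W$ are independent signs, each equal to $1$ with probability $\theta$. Let $X_a$ and $X_b$ copy two coordinates of $X_W$, chosen independently and uniformly.

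In both cases, $X_a$ and $X_b$ are independent given $(J,X_W)$.

For $T\subseteq W$ of size $t$, put $\hat J_T=k$ if $c^k$ is the only retained vector with $\langle X,c^k\rangle_T\ge\ell^3/2$. Otherwise put $\hat J_T=0$.

Suppose that $J=k$ and $c^k$ is retained. Then $\langle X,c^k\rangle_T$ has mean $\ell^3$, and the inner product with any other retained vector has mean at most $\ell^3/4$. Each inner product is a linear combination of independent signs whose squared coefficients sum to at most $2t$. It therefore deviates from its mean by $\ell^3/4$ in a given direction with probability at most $e^{-\ell^2/64}$.

Suppose instead that the coordinates of $X_T$ are i.i.d. in $[-1,1]$. By (C2), all inner products with retained vectors have mean at most $\ell^3/4$, so $\hat J_T\ne0$ with probability at most $Me^{-\ell^2/32}$. Since $2q/M+Me^{-\ell^2/64}\le q^{-3}$, we obtain

$$
\tilde Q(\hat J_T\ne J)\le q^{-3},\qquad H(\hat J_T\ne0)\le q^{-3}\quad\text{for every diffuse }H. \tag{4.2}
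$$

**Step 4: the law $Q$.** Fix one set $T_0\subseteq W$ of size $t$. Let $\Gamma$ consist of those $x\in\{-1,1\}^W$ with $\langle x,c\rangle_{T_0}\ge\ell^3/2$ for some $c\in\{\mathbf 1,c^1,\dots,c^M\}$. Hoeffding's inequality gives

$$
2^{-q}|\Gamma|\le(M+1)e^{-\ell^2/8}\le\tfrac12,\qquad \tilde Q(X_W\notin\Gamma)\le e^{-\ell^2/16}\le q^{-3}.
$$

To sample from $Q$, first draw $X_W$ from its law under $\tilde Q$ conditioned on $\Gamma$. Then draw $(X_a,X_b)$ from their conditional law given $X_W$ in the component labelled $\hat J_{T_0}$, using independent uniform signs where this is undefined. Properties 1 and 2 hold by construction, and (4.2) gives $\mathrm{TV}(Q,\tilde Q)\le2q^{-3}$.

For property 3, let $P$ and $\tilde P$ be the normalizations of $Q+H$ and $\tilde Q+H$. Note that $H$ has total mass at most $\ell^{-22}$.

**Step 5: conditioning sets with $|S|\ge t+2$.** Choose $T\subseteq S\cap W$ of size $t$, and give draws from $H$ the label $J=0$. By (4.2), $\tilde P(\hat J_T\ne J)\le2q^{-3}$. Since $\hat J_T$ is a function of $X_S$, two applications of Lemma 4.1(c), followed by (4.1), give

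$$
\begin{aligned}
\rho_P(X_i,X_j\mid X_S)&\ge\rho_{\tilde P}(X_i,X_j\mid X_S,\hat J_T)-100q^{-3}\\
&\ge\rho_{\tilde P}(X_i,X_j\mid X_S,J)-200q^{-3}\\
&\ge\frac{(1-\ell^{-1})(1-\ell^{-2})^2}{(1+\ell^{-22})(q+3)}-200q^{-3}\ \ge\ \frac{1-2/\ell}{q}.
\end{aligned}
$$

**Step 6: conditioning sets with $|S|\le t+1$.** Put $U=S\cup\{i,j\}$. Consider the exchangeable law under which the coordinates of $X_U$ are conditionally i.i.d. signs, equal to $1$ with probability $\theta$. Here $\theta$ takes the values $1/2$, $1$ and $1-1/t$ with probabilities $1-1/\ell$, $1/(2\ell)$ and $1/(2\ell)$.

Each value of $X_U$ has the same probability under this law as under $\tilde Q$, up to $O(t/q)$. For $J\ge1$ this follows from (C1). For $J=0$, the two copied coordinates are distinct and outside $U$, except with probability $O(t/q)$.

Let $A=\{X_S=\mathbf 1\}$. Under the exchangeable law, $A\cap\{\theta=1\}$ has probability $1/(2\ell)$, and $A\cap\{\theta=1-1/t\}$ has probability at least $1/(6\ell)$. Therefore

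$$
\mathrm{Cov}(X_i,X_j\mid A)=4\,\mathrm{Var}(\theta\mid A)\ge4\cdot\frac1{2\ell}\cdot\frac1{6\ell}\cdot\frac1{t^2}=\frac{\ell^{-10}}3 .
$$

Under $\tilde Q$, the event $A$ also has probability at least $1/(2\ell)$, so the conditional covariance differs by $O(\ell t/q)$. It is thus at least $\ell^{-10}/4$, and $\rho_{ij\mid S}\ge\ell^{-21}/32$ under $\tilde Q$. Finally, $\mathrm{TV}(P,\tilde Q)\le\ell^{-22}+2q^{-3}$, so Lemma 4.1(c) gives $\rho_{ij\mid S}\ge\ell^{-21}/64\ge1/q$ under $P$. ∎

### Proof of Theorem 3.3

**Part 1.** Put $x=(1/\lambda+3)\log p$. Every conditioning variable that is tested takes at most $N=K^{1/\lambda}$ values, and

$$
\frac{n^7}{N^6\log p}=\Big(\frac{n^7}{\log p}\Big)^{\epsilon/(1+\epsilon)}\ge n^{6\epsilon/(1+\epsilon)}.
$$

Since $1/\lambda=O(\log n)$, this and (B1) show that $n^7\lambda^8/(N^6x)\to\infty$ and $n\lambda^2/x\to\infty$. By Lemma 4.2(b), $\rho\ge\lambda$ implies $\mathbb E\hat\tau>8\sqrt{nx}$. Each relevant test thus errs with probability at most $4e^{-x}$. By Lemma 4.3, the algorithm fails with probability at most $4/p$.

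**Part 2.** Let $\mathcal G_1$ be a complete DAG on $V$ in which $a$ and $b$ come last. Let $\mathcal G_0$ be $\mathcal G_1$ without the edge between them. The only separated triple of $\mathcal G_0$ is $(a,b\mid W)$, and a law factorizes according to $\mathcal G_0$ exactly when this conditional independence holds.

Take $q=\lceil1/\lambda_n^{\rm cat}\rceil$, so that $q\asymp\log n$ and $K^{6q}\ge n^7/\log p\ge n^6$. Let $Q$ be as in Theorem 3.2. Call $z\in\mathcal X^W$ a *cell* if $Q(X_W=z)=0$. The number $N$ of cells satisfies $N\ge K^q/2\ge n/2$. Put $\eta=\ell^{-23}$ and $\nu=\eta n/N$, so that $\nu\le2\eta$.

*Two priors on tables.* With independent uniform signs $\sigma,\sigma'$, let

$$
\mu(x,y)=\tfrac14(1+\alpha\sigma x+\alpha\sigma'y+\beta\sigma\sigma'xy),\qquad x,y\in\{-1,1\}.
$$

Under $\Pi_0$, take $(\alpha^2,\beta)=(1/8,1/8)$, so that $\mu$ is a product law. Under $\Pi_1$, let $(\alpha^2,\beta)$ equal $(1/4,1/4)$, $(1/4,0)$ or $(0,0)$ with probabilities $1/4$, $1/4$ and $1/2$. The second of these outcomes has $g(\mu)=1/16$.

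The only nonzero moments of $(\alpha\sigma,\alpha\sigma',\beta\sigma\sigma')$ of orders one to three are $\mathbb E\alpha^2$, $\mathbb E\beta^2$ and $\mathbb E\alpha^2\beta$. They equal $1/8$, $1/64$ and $1/64$ under both priors.

*Random laws.* Fix $\omega\in\{0,1\}$ and treat the cells independently. With probability $\nu$, cell $z$ is *heavy*: it has weight $w_z=1$ and the uniform table $\mu_z$. Otherwise it is *light*, with $w_z=\nu$ and $\mu_z\sim\Pi_\omega$. Put

$$
H=\frac1{2n}\sum_zw_z\,\delta_z\otimes\mu_z,
$$

and let $P$ be the normalization of $Q+H$.

Prescribing $t$ coordinates of $z$ leaves at most $K^{q-t}$ cells. Their light weight, and the expected number of heavy cells among them, are both at most $m_0=2\eta nK^{-t}=n^{1-o(1)}$. By Chernoff's bound, more than $2m_0$ of them are heavy with probability at most $e^{-m_0/3}$. There are at most $(qK)^t=n^{o(1)}$ ways to prescribe the coordinates. Hence, except with probability $\exp(-n^{1-o(1)})$, every atom of every $H_T$ has mass at most $3\eta K^{-t}$, and $H$ is diffuse.

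If $\omega=0$, then $X_a$ and $X_b$ are exactly independent given $X_W$. If $\omega=1$, then at least $N/8$ light cells have $g(\mu_z)=1/16$, except with probability $e^{-cN}$. When $H$ is diffuse, this gives

$$
\rho_{ab\mid W}\ge\frac{N\nu}{8\cdot16\cdot3n}=\frac{\eta}{384}\ge\frac1q .
$$

By Theorem 3.2, $P$ is therefore $(1-\epsilon)\lambda_n^{\rm cat}$-strongly faithful to $\mathcal G_\omega$, except with probability $\exp(-n^{1-o(1)})$.

*Information.* Let $\mathbb F_\omega$ be the law of a Poisson process with the random intensity $2n(Q+H)$, with its points listed in random order. The cells contribute independently. A given cell yields the sequence $\xi_1,\dots,\xi_k\in\{-1,1\}^2$ with probability

$$
f_\omega(\xi)=\frac{\nu e^{-1}4^{-k}}{k!}+\frac{(1-\nu)e^{-\nu}\nu^k}{k!}\,\mathbb E_{\Pi_\omega}\prod_{i=1}^k\mu(\xi_i).
$$

The moments match, so $f_0=f_1$ for $k\le3$. It follows that

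$$
\chi^2(f_1,f_0)\le\sum_{k\ge4}4^k\frac{(\nu^k/k!)^2}{\nu e^{-1}4^{-k}/k!}\le e^{17}\nu^7 .
$$

The points coming from $Q$ have the same law in both cases. Hence

$$
\mathrm{KL}(\mathbb F_1\,\|\,\mathbb F_0)\le e^{17}N\nu^7\le64e^{17}\eta^7\log p=o(\log p). \tag{4.3}
$$

*Reduction to structure learning.* Form $B=\lfloor p/(q+2)\rfloor$ disjoint copies of $V$, and let the remaining vertices be isolated and carry independent uniform variables. Choose a block $I$ uniformly. Use $\omega=1$ in block $I$ and $\omega=0$ in the others, independently across blocks. The skeleton determines $I$, and a product of strongly faithful laws is strongly faithful to the disjoint union of their graphs, with the same margin.

Observe one Poisson process in each block. By (B1), with probability tending to one all the block laws are strongly faithful and every process has at least $n$ points. Given the laws and the numbers of points, the first $n$ points from each block form an i.i.d. sample from the product law. An estimator with worst-case success probability $\pi_n$ therefore identifies $I$ with probability at least $\pi_n-o(1)$.

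Comparing with the law in which every block has $\omega=0$ shows that the mutual information between $I$ and the processes is at most (4.3). Also $\log B\ge\frac13\log p$ by (B1). Fano's inequality now gives $\pi_n\to0$. ∎

### Proof of Theorem 3.4

**Part 1.** Let $\rho^R=\rho(X_i,X_j\mid[X_S]_R)$. Lemma 4.1(a), Minkowski's inequality and (B3) give

$$
\big|\sqrt{\rho^R}-\sqrt{\rho_{ij\mid S}}\big|\le12LR^{-s}\le\sqrt\lambda/4 .
$$

For the relevant triples, then, $\rho^R\le\lambda/16$ under separation and $\rho^R\ge9\lambda/16$ otherwise.

Since $\log R=(2s)^{-1}\log(1/\lambda)+O(1)$, the number of bins is $N\le R^{1/\lambda}\le n^{1/(1+\epsilon)+o(1)}$. Thus $30N/n\le\lambda/16$. Lemma 4.2(a) with $x=\lambda/8$ bounds each error probability by $2e^{-cn\lambda^2}$. By (B1), $p^{1/\lambda+2}e^{-cn\lambda^2}\to0$, and Lemma 4.3 applies.

**Parts 2 and 3.** Take $q=\lceil(1+\epsilon/2)/\lambda_n^{\rm sm}\rceil$ if $r<\infty$, and $q=\lceil(2+\epsilon)/\lambda_n^{\rm sm}\rceil$ if $r=\infty$. It suffices to prove impossibility at a margin $(1-o(1))/q$.

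Put $\eta=\ell^{-22}$ and $\gamma=\sqrt{3/(\eta q)}$. Let $R_0$ be the largest power of two with $R_0^{-s}\ge4\gamma$, so that $R_0=q^{1/(2s)-o(1)}$. The grid of resolution $R_0$ divides $(-\frac12,\frac12)^W$ into $N=(R_0/2)^q$ cells, where

$$
N=n^{1+\epsilon/2+o(1)}\quad(r<\infty),\qquad N=n^{2+\epsilon+o(1)}\quad(r=\infty). \tag{4.4}
$$

Put $\nu=\eta n/N$. Attach a parameter $u=(u_{+1},u_{-1})\in[0,\infty)^2$ to each cell. For $x,y\in\{-1,1\}$, let $H$ give mass $\eta u_{xy}/(4N)$ to the event that $X_W$ lies in that cell and $(X_a,X_b)=(x,y)$, with $X_W$ uniform in the cell. Here $xy$ is the product of the two signs.

**Step 1: regular cells.** Let $\Pi_0$ be the point mass at $(1,1)$. Let $\Pi_1$ be uniform on the two points $(1+\gamma,1-\gamma)$ and $(1-\gamma,1+\gamma)$. Under hypothesis $\omega$, call a cell *regular* if its parameter lies in the support of $\Pi_\omega$.

Suppose that all cells are regular, and let $P^\circ=(Q+H)/(1+\eta)$. Then $H$ is diffuse, because $X_W$ is uniform under it. Also $\rho_{ab\mid W}$ equals $0$ for $\omega=0$, and equals $\eta\gamma^2/(1+\eta)\ge1/q$ for $\omega=1$. By Theorem 3.2, $P^\circ$ is strongly faithful to $\mathcal G_\omega$ with margin $(1-2/\ell)/q$.

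For a law $P$ on $[-1,1]^V$ and $S\subseteq V$, write

$$
\Delta_R(P)=\mathrm{TV}\big(P_{X_{V\setminus S}\mid X_S},\,P_{X_{V\setminus S}\mid[X_S]_R}\big).
$$

For $R\le2$ we always have $\Delta_R\le1\le2R^{-s}$. For $R\ge4$ we claim that

$$
\Delta_R(P^\circ)\le R^{-s}\quad\text{almost surely.} \tag{4.5}
$$

At these resolutions the grid identifies every coordinate equal to $\pm1$. So $\Delta_R(P^\circ)$ vanishes unless $S$ meets $W$ and the observation comes from $H$, in which case both conditional laws are those of $H$. Up to normalization, $H$ has a density in $[1-\gamma,1+\gamma]$ with respect to a product law. Both conditional laws are therefore within $2\gamma$ of the same law, and $\Delta_R(P^\circ)\le4\gamma\le R_0^{-s}$. For $R\ge R_0$ they coincide, since the density is constant in $X_W$ on each cell. This proves (4.5).

**Step 2: matching moments.** If $r=\infty$, draw the cell parameters independently from $\Pi_\omega$, put $k=D=1$, and go to Step 4. The two priors have the same mean.

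If $r<\infty$, fix an integer $k>2/\epsilon$ and put $D=q^{r+2}$. Let $e_v$, for $v\in\{0,\dots,k\}^2$, be the Lagrange basis on this grid for polynomials of degree at most $k$ in each variable. Define

$$
\phi_v=\int e_v(u/D)\,(\Pi_1-\Pi_0)(du).
$$

The two priors have the same mean and are supported in $[0,2]^2$, so $|\phi_v|=O(D^{-2})$. Every polynomial $f$ of degree at most $k$ satisfies $f(u)=\sum_vf(Dv)e_v(u/D)$, and hence

$$
\int f\,d(\Pi_1-\Pi_0)=\sum_v\phi_vf(Dv).
$$

In particular $\sum_v\phi_v=0$. Writing $\phi_v^\pm$ for positive and negative parts, the probability measures

$$
\Pi_0'\propto\Pi_0+\sum_v\phi_v^+\delta_{Dv},\qquad \Pi_1'\propto\Pi_1+\sum_v\phi_v^-\delta_{Dv}
$$

therefore have equal moments up to order $k$. Draw the cell parameters independently from $\Pi_\omega'$.

**Step 3: irregular cells.** Divide each irregular cell of positive mass into its $R_0^q$ subcells at resolution $R_0^2$. Keep the law of $X_W$, but make $(X_a,X_b)$ constant on each subcell. Draw these constants independently from the original law of $(X_a,X_b)$ in the cell. Let $P$ be the normalization of $Q+H$ after this change. For $\omega=0$, the variables $X_a$ and $X_b$ are now exactly independent given $X_W$.

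Let $P^\circ$ be obtained by resetting every irregular cell to a regular one. A cell is irregular with probability $O(D^{-2})$ and has mass $O(D/N)$, so $\mathbb E\,\mathrm{TV}(P,P^\circ)=O(1/D)$. With probability $1-O(1/q)$, then, $\mathrm{TV}(P,P^\circ)\le q^{-r-1}$. On this event, Lemma 4.1(c) shows that $P$ is strongly faithful to $\mathcal G_\omega$ with margin $(1-o(1))/q$.

The function $x^r$ is $r$-Lipschitz on $[0,1]$. On the same event, two applications of Lemma 4.1(b) and a change of measure give, for $4\le R\le R_0^2$,

$$
\mathbb E_P\Delta_R(P)^r\le\mathbb E_{P^\circ}\Delta_R(P^\circ)^r+(4r+1)q^{-r-1}\le2R^{-sr}.
$$

The last inequality uses (4.5) and $R^{-s}\ge R_0^{-2s}\ge16\gamma^2\ge1/q$. For $R\ge R_0^2$ we have $\Delta_R(P)=0$. Thus

$$
\|\Delta_R(P)\|_{L^r(P)}\le2R^{-s}\quad\text{for all }R\text{ and }S. \tag{4.6}
$$

For $r=\infty$, where $P=P^\circ$, the same bound follows from Step 1.

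**Step 4: indistinguishability.** Let $\mathbb F_\omega$ again be the law of the Poisson process with intensity $2n(Q+H)$. Each cell has total intensity at most $\bar m=2kD\nu$, which tends to zero.

For $r<\infty$, two points share a subcell with probability at most $N\bar m^2/R_0^q\le\bar m^2$. When no two do, their values of $(X_a,X_b)$ have the same joint law as before Step 3. We may therefore ignore Step 3 at a cost of $o(1)$ in total variation.

Positions within a cell are then uniform and carry no information. Given $u$, the cell yields the sequence $\xi_1,\dots,\xi_j\in\{-1,1\}^2$ with probability $e^{-m}\prod_{l\le j}m_{\xi_l}/j!$. Here the four intensities $m_\xi$ are linear in $u$, and their sum is $m\le\bar m$.

Expand $e^{-m}=\sum_i(-m)^i/i!$. Terms with $i+j\le k$ have equal expectations under the two priors. The absolute values of the remaining terms, summed over all sequences, total at most

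$$
\sum_{i+j>k}\frac{\bar m^{i+j}}{i!\,j!}\le(2\bar m)^{k+1}.
$$

Summing over cells gives $\mathrm{TV}(\mathbb F_0,\mathbb F_1)\le N(2\bar m)^{k+1}+o(1)$. By (4.4), the first term is $n^{1-k\epsilon/2+o(1)}$ for $r<\infty$ and $n^{-\epsilon+o(1)}$ for $r=\infty$. It tends to zero in both cases.

**Step 5: conclusion.** To obtain a density, replace each coordinate equal to $\pm1$ by $\pm(1-q^{-3}U)$, using an independent uniform variable $U$ on $[0,1]$ for each coordinate. Each new coordinate determines the old one, and the added noise is independent. Conditional independences and (4.6) are therefore preserved, and $\mathrm{TV}(\mathbb F_0,\mathbb F_1)$ does not increase. The kernel $h$ changes by $O(q^{-3})$, and hence so does every $\rho_{ij\mid S}$.

Now use the reduction from the proof of Theorem 3.3 with a fixed number $B$ of blocks. A pair of vertices meets at most two blocks, so (4.6) gives (B3) for the product law with $L=4$. The $B$ possible laws of the observed processes are within $o(1)$ of one another in total variation. The worst-case success probability is thus at most $1/B+o(1)$, and $B$ is arbitrary. ∎

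### Proof of Theorem 3.5

Theorem 3.1 and Lemma 4.3 cover MAGs and FCI-stable, and the error bounds for the tests do not involve the graph. The upper bounds follow as before. The lower bounds carry over because every DAG is a MAG. ∎

## 5. Discussion

For bounded variables, a CdCov margin $\lambda$ limits minimal separating sets to $1/\lambda$ vertices. Theorem 3.2 shows that sets of asymptotically this size occur and can carry a hard testing problem. This fixes the constants in (1.1). It also shows that, in the classes studied here, the polynomial margins of the Gaussian theory require further restrictions, such as a small degree.

The results are first-order asymptotics, and the construction needs a very large $q$, so they do not calibrate tests at practical sample sizes. We have not determined the constant for $r=\infty$, where our bounds differ by a factor of two. The obstacle is that the irregular cells in the proof of Theorem 3.4 are permitted by every finite $r$ but not by uniform smoothness. It would also be of interest to find the thresholds under local separation, the direction that Chakraborty and Shojaie (2021) propose for graphs with hubs.

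## References

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS*.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *Proceedings of STOC*.

Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*. arXiv:1711.11560.

Chakraborty, S. and Shojaie, A. (2021). Nonparametric causal structure learning in high dimensions. arXiv:2106.11415.

Colombo, D. and Maathuis, M. H. (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15, 3921–3962.

Colombo, D., Maathuis, M. H., Kalisch, M. and Richardson, T. S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. *Annals of Statistics*, 40, 294–321.

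Gao, M., Wang, Y. and Aragam, B. (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Ghoshal, A. and Honorio, J. (2017). Information-theoretic limits of Bayesian network structure learning. *Proceedings of AISTATS*. arXiv:1601.07460.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *Proceedings of STOC*. arXiv:1808.07226.

Jamshidi, F., Ganassali, L. and Kiyavash, N. (2023). On sample complexity of conditional independence testing with Von Mises estimator with application to causal discovery. arXiv:2310.13553.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research*, 8, 613–636.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics*, 49, 2151–2177.

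Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Sadeghi, K. and Lauritzen, S. (2014). Markov properties for mixed graphs. *Bernoulli*, 20, 676–696.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48, 1514–1538.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.

Wadhwa, S. and Dong, R. (2021). On the sample complexity of causal discovery and the value of domain expertise. Preprint.

Wang, X., Pan, W., Hu, W., Tian, Y. and Zhang, H. (2015). Conditional distance correlation. *Journal of the American Statistical Association*, 110, 1726–1734.

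Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *Proceedings of UAI*.
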